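\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Recursive estimation in shape invariant models]
{A short proof of the limit theorems for recursive estimation
in shape invariant models}
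\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit Fraysse's recursive estimators for periodic curves which agree up
to a translation, a scale and a height. We give a short proof of the almost
sure convergence and asymptotic normality of the projected Robbins-Monro
estimator of the translations, using no theorem on stochastic approximation.
The projection acts as an extra contraction, so that Kronecker's lemma applies
and reduces the estimator to a weighted mean of independent vectors. The law
of the iterated logarithm, the quadratic strong law and the limit theorems for
the scales and the shape function are then derived. A finite variance of the
noise is enough throughout.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Periodic signals such as heartbeats or yearly temperatures often repeat one
pattern, which is shifted and rescaled from one recording to the next. The
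shape invariant models of Lawton \textit{et al.} \cite{Lawton} describe this
situation. We consider $p$ curves observed at random times $X_n$,
\begin{equation}
\label{model}
Y_{n,j}=a_jf(X_n-\theta_j)+v_j+\veps_{n,j},\qquad 1\le j\le p,\quad n\ge1,
\end{equation}
where the heights $v$, the translations $\theta$, the scales $a$ and the
periodic function $f$ are unknown. For deterministic designs, Gamboa
\textit{et al.} \cite{Gamboa} and Vimond \cite{Vimond} work in the Fourier
domain, where a translation becomes a phase. For random designs, Bercu and
Fraysse \cite{BF} estimate a single translation by a projected Robbins-Monro
algorithm \cite{RM}, and Fraysse \cite{Fraysse} builds on it recursive
estimators of all the unknowns in \eqref{model}.

Our main goal is a simple proof of the central result of \cite{Fraysse}, the
limit theorem for the estimator $\wh\theta_n$ of $\theta$ (Theorems
\ref{thm-as} to \ref{thm-lil} below). In \cite{BF} and \cite{Fraysse},
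convergence comes from the Robbins-Siegmund theorem. Asymptotic normality comes
from a localized tightness estimate and the weak convergence theory of Kushner
and Yin \cite{KY}, and the almost sure rates from general theorems such as
those of Pelletier \cite{Pelletier}. Other routes are available. The method of
Fabian \cite{Fabian}, presented in detail by Renlund \cite{Renlund}, combines
a recursion on characteristic functions with Chung's lemma and Egorov's
theorem. Lelong \cite{Lelong} treats randomly truncated algorithms. Zhang
\cite{Zhang} takes convergence as a hypothesis, compares products of random
and deterministic matrices, and reaches the law of the iterated logarithm
through a Brownian approximation of martingales.

The proof given here follows the pattern of Kolmogorov's proof of the strong
law of large numbers: a random series converges, and Kronecker's lemma
concludes. We observe that the projection merely increases the coefficient of
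contraction in a linear recursion, which does no harm in Kronecker's lemma.
Three applications of that lemma then give the convergence, a rough rate, and
an almost sure expansion of $\wh\theta_n-\theta$ as a weighted mean of
independent vectors. Asymptotic normality is Lindeberg's theorem for this
mean. No Lyapunov function, tightness argument or moment estimate for
$\wh\theta_n$ is needed, and the moment of order $>2$ required in
\cite{Fraysse} disappears.

Several ingredients are classical. The reduction to weighted sums goes back to
Sacks \cite{Sacks}. Its almost sure form, for algorithms without projection,
is due to Kersting \cite{Kersting}, whose work is the closest to ours; see
also Ruppert \cite{Ruppert}. Deterministic lemmas on recursions driven by a
convergent series are a basic tool in the book of Chen \cite{Chen}, and our
Lemma \ref{lem-K} is a scalar statement of this kind. The passage from a rough
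rate to a linearization can be found in \cite{Zhang}. Weighted laws of the
iterated logarithm are among Strassen's own applications of his theorem
\cite{Strassen}, and expanding a square is the usual way to quadratic strong
laws \cite{Duflo}. Our contribution is the short argument which these ideas
yield once the projection is absorbed in the contraction.

Our second goal is to recover the other limit theorems of \cite{Fraysse}. The
estimators of $\theta$ and $a$ are driven by the imaginary and real parts of
the same complex variable, so one remainder estimate serves for both. For the
Nadaraya-Watson estimator of $f$, the rough rate controls all the plug-in
errors at once. Two of these further theorems are printed in \cite{Fraysse}
without a hypothesis on which their proofs rely. We prove them under weaker
forms of that hypothesis, and we show that it cannot be omitted altogether.

Section 2 fixes the hypotheses. The results on $v$, $\theta$, $a$ and $f$ are
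stated in Sections 3 to 6, where the theorems carry the same numbers as in
\cite{Fraysse}. Section 7 contains the parametric proofs, beginning with that
of the main result, and Section 8 the nonparametric ones. The counterexample
is in Section 9.

\section{MODEL AND HYPOTHESES}

In \eqref{model}, the $a_j$ are nonzero and all the variables $X_n$ and
$\veps_{n,j}$ are independent. For each $j$, the $\veps_{n,j}$ have a common
law with mean zero and finite variance $\sigma_j^2$. We write $Y_n$ for the
vector $(Y_{n,j})_{1\le j\le p}$, $\cF_n$ for the $\sigma$-algebra generated
by the first $n$ observations, and $I=[-1/2,1/2]$.
\begin{itemize}
\item[$(\cH_1)$] The $X_n$ have a common density $g$, which vanishes outside
$I$ and satisfies $0<\inf_Ig\le\sup_Ig<\infty$.
\item[$(\cH_2)$] The function $f$ is measurable, bounded, even and
$1$-periodic, and its Fourier coefficient $f_1=\int_I\cos(2\pi x)f(x)\,dx$ is
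nonzero.
\item[$(\cH_3)$] $\int_If(x)\,dx=0$.
\item[$(\cH_4)$] $a_1=1$, $\theta_1=0$ and $|\theta_j|<1/4$ for all $j$.
\end{itemize}
These are the hypotheses of \cite{Fraysse} without the smoothness of $g$.
There, $g$ is required to be both positive on $I$ and continuous on $\dR$,
which conflict at $\pm1/2$. We keep the upper and lower bounds used in that
paper, and we ask for continuity only in Theorem \ref{thm-fclt}. Set
$$
s_j=\mathrm{sign}(a_jf_1),\qquad \lambda_j=2\pi|a_jf_1|,\qquad
\lambda_*=\min_{1\le j\le p}\lambda_j .
$$

We say that a sequence $(x_n)$ of random vectors of $\dR^p$ \emph{obeys the
three laws with covariance} $\Sigma$ if it satisfies the central limit theorem
\begin{equation}
\label{CLT}
\sqrt n\,x_n\liml\cN_p(0,\Sigma),
\end{equation}
the law of the iterated logarithm, for every $w\in\dR^p$,
\begin{equation}
\label{LIL}
\limsup_{n\to\infty}\Bigl(\frac{n}{2\log\log n}\Bigr)^{1/2}w^Tx_n
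=\sqrt{w^T\Sigma w}\qquad\text{a.s.},
\end{equation}
and the quadratic strong law
\begin{equation}
\label{QSL}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^nx_kx_k^T=\Sigma\qquad\text{a.s.}
\end{equation}
Changing $w$ into $-w$ in \eqref{LIL} gives the lower limit. It follows that
$nx_nx_n^T/(2\log\log n)$ has upper limit $\Sigma$ in the sense of quadratic
forms.

\section{ESTIMATION OF THE HEIGHT PARAMETERS}

The vector $Y_n/g(X_n)$ has mean $v$, by periodicity and $(\cH_3)$. The heights
are therefore estimated by
$$
\wh v_n=\frac1n\sum_{k=1}^n\frac{Y_k}{g(X_k)},\qquad \wh v_0=0.
$$

\begin{thm}
\label{thm-v}
Under $(\cH_1)$ to $(\cH_4)$, $\wh v_n\to v$ a.s., and $\wh v_n-v$ obeys the
three laws with covariance $\Gamma(v)=\Cov(Y_1/g(X_1))$.
\end{thm}

\section{ESTIMATION OF THE TRANSLATION PARAMETERS}

Let $\pi_J$ be the projection on $J=[-1/4,1/4]$. Starting from any point
$\wh\theta_0$ of $J^p$, the algorithm of \cite{Fraysse} reads
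\begin{equation}
\label{algo}
\wh\theta_{n,j}=\pi_J\Bigl(\wh\theta_{n-1,j}
+\frac{s_j}{n}\,\frac{\sin(2\pi(X_n-\wh\theta_{n-1,j}))}{g(X_n)}\,Y_{n,j}\Bigr).
\end{equation}

\begin{thm}
\label{thm-as}
Under $(\cH_1)$ to $(\cH_4)$, almost surely, $\wh\theta_n\to\theta$ and the
argument of $\pi_J$ in \eqref{algo} leaves $J$ only finitely often. Moreover,
for $0\le\beta<\min(\lambda_*,1/2)$,
\begin{equation}
\label{rate}
\wh\theta_n-\theta=o(n^{-\beta})\qquad\textnormal{a.s.}
\end{equation}
\end{thm}

The fluctuations are governed by the independent, identically distributed and
centered vectors $V_n$ with coordinates
$$
V_{n,j}=s_j\frac{\sin(2\pi(X_n-\theta_j))}{g(X_n)}Y_{n,j}.
$$
Let $\varphi(\theta)=\dE[V_1V_1^T]$ and, when $\lambda_*>1/2$,
$$
\Sigma(\theta)_{j,l}=\frac{\varphi(\theta)_{j,l}}{\lambda_j+\lambda_l-1}
=\frac{\varphi(\theta)_{j,l}}{2\pi|f_1|(|a_j|+|a_l|)-1}.
$$

\begin{thm}
\label{thm-clt}
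Suppose that $(\cH_1)$ to $(\cH_4)$ are satisfied and that
$4\pi|f_1|\min_j|a_j|>1$, that is, $\lambda_*>1/2$. Then, for each $j$,
\begin{equation}
\label{expansion}
\wh\theta_{n,j}-\theta_j
=\frac1n\sum_{k=1}^n\Bigl(\frac kn\Bigr)^{\lambda_j-1}V_{k,j}+o(n^{-1/2})
\qquad\textnormal{a.s.},
\end{equation}
and
$$
\sqrt n(\wh\theta_n-\theta)\liml\cN_p(0,\Sigma(\theta)).
$$
\end{thm}

\begin{thm}
\label{thm-lil}
Under the hypotheses of Theorem \ref{thm-clt}, $\wh\theta_n-\theta$ also
satisfies the law of the iterated logarithm \eqref{LIL} and the quadratic
strong law \eqref{QSL} with $\Sigma=\Sigma(\theta)$.
\end{thm}

\section{ESTIMATION OF THE SCALE PARAMETERS}

According to whether $f_1$ is known or not, $a$ is estimated by $\wh a_n$ or by
$\wt a_n=(f_1/\wh f_{1,n})\,\wh a_n$, where
$$
\wh a_{n,j}=\frac1{nf_1}\sum_{k=1}^n
\frac{\cos(2\pi(X_k-\wh\theta_{k-1,j}))}{g(X_k)}Y_{k,j},
\qquad
\wh f_{1,n}=\frac1n\sum_{k=1}^n\frac{\cos(2\pi X_k)}{g(X_k)}Y_{k,1}.
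$$
Here and in the next section, a ratio with zero denominator is set to zero.
Almost surely, this concerns only finitely many $n$. Let $\Gamma(a)$ be the
covariance matrix of the centered vectors $U_n$ with coordinates
$$
U_{n,j}=\frac{\cos(2\pi(X_n-\theta_j))}{f_1\,g(X_n)}Y_{n,j}-a_j,
$$
and let $M_p=I_p-ae_1^T$, where $I_p$ is the identity matrix and
$e_1=(1,0,\dots,0)^T$.

\begin{thm}
\label{thm-a}
Under $(\cH_1)$ to $(\cH_4)$, $\wh a_n\to a$ and $\wt a_n\to a$ a.s. If
$\lambda_*>1/4$, then $\wh a_n-a$ and $\wt a_n-a$ obey the three laws with
respective covariances $\Gamma(a)$ and $M_p\Gamma(a)M_p^T$.
\end{thm}

\section{ESTIMATION OF THE REGRESSION FUNCTION}

One more hypothesis is needed for the shape.
\begin{itemize}
\item[$(\cH_5)$] $f$ satisfies a Lipschitz condition.
\end{itemize}
Let $K$ be a bounded, even probability density with compact support, let
$\nu^2=\int K^2$, and let $h_n=n^{-\alpha}$ with $0<\alpha<1$. For $x\in I$, put
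$$
W_{k,j}(x)=\frac1{h_k}K\Bigl(\frac{X_k-\wh\theta_{k-1,j}-x}{h_k}\Bigr)
+\frac1{h_k}K\Bigl(\frac{X_k-\wh\theta_{k-1,j}+x}{h_k}\Bigr).
$$
Given deterministic weights $\omega_j(x)\ge0$ with sum one, the recursive
Nadaraya-Watson estimator of \cite{Fraysse} is
$$
\wh f_n(x)=\sum_{j=1}^p\omega_j(x)\wh f_{n,j}(x),\qquad
\wh f_{n,j}(x)=\frac{\sum_{k=1}^nW_{k,j}(x)(Y_{k,j}-\wh v_{k-1,j})}
{\wh a_{n,j}\sum_{k=1}^nW_{k,j}(x)}.
$$

\begin{thm}
\label{thm-fas}
Under $(\cH_1)$ to $(\cH_5)$, $\wh f_n(x)\to f(x)$ a.s. for every $x\in I$.
\end{thm}

\begin{thm}
\label{thm-fclt}
Suppose that $(\cH_1)$ to $(\cH_5)$ are satisfied, that $\alpha>1/3$ and that
$\lambda_*>(1-\alpha)/2$. Let $x\in I$ be such that $g$ is continuous at the
points $\theta_j\pm x$. Then
$$
\sqrt{nh_n}\bigl(\wh f_n(x)-f(x)\bigr)\liml
\cN\Bigl(0,\frac{\tau\nu^2}{1+\alpha}\sum_{j=1}^p
\frac{\sigma_j^2\,\omega_j^2(x)}{a_j^2\,(g(\theta_j+x)+g(\theta_j-x))}\Bigr),
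$$
where $\tau=1$ if $x\ne0$ and $\tau=2$ if $x=0$.
\end{thm}

\begin{rem}
Both theorems hold with $\wt a_n$ in place of $\wh a_n$, since the proofs use
only the rate \eqref{rate-a}, which the two estimators share.
\end{rem}

\begin{rem}
Theorems 5.1 and 6.2 of \cite{Fraysse} mention no condition on $\lambda_*$.
Their proofs, however, rely on the quadratic strong law for $\wh\theta_n$, and
hence on $\lambda_*>1/2$. Our conditions $\lambda_*>1/4$ and
$\lambda_*>(1-\alpha)/2$ are weaker. Section 9 shows that both central limit
theorems can fail when $\lambda_*$ is small.
\end{rem}

\section{PROOFS OF THE PARAMETRIC RESULTS}

\subsection{Preliminaries.}
The proofs of Theorems \ref{thm-as} and \ref{thm-clt} use three textbook facts.
\begin{itemize}
\item[(K)] \emph{Kronecker's lemma.} If $0<B_n\uparrow\infty$ and $\sum r_n$
converges, then $\sum_{k\le n}B_kr_k=o(B_n)$.
\item[(M)] \emph{Martingale series} \cite[Theorem 2.15]{HH}. If $(D_n)$ are
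square integrable martingale differences and
$\sum\dE[|D_n|^2|\cF_{n-1}]<\infty$ a.s., then $\sum D_n$ converges a.s.
\item[(L)] \emph{Lindeberg's theorem} (\cite[Corollary 3.1]{HH} and the
Cram\'er-Wold device). For each $n$, let $(D_{n,k})_{k\le n}$ be square
integrable martingale differences in $\dR^p$, for a filtration $(\cF_k)$ which
does not depend on $n$. Suppose that $\sum_k\dE[D_{n,k}D_{n,k}^T|\cF_{k-1}]$
tends in probability to a deterministic matrix $\Sigma$, and that
$\sum_k\dE[D_{n,k,j}^2;|D_{n,k,j}|>\eta]\to0$ for each coordinate $j$ and each
$\eta>0$. Then $\sum_kD_{n,k}\liml\cN_p(0,\Sigma)$.
\end{itemize}
In this section, (L) is needed only for independent vectors. We use (K) in the
following recursive form.

\begin{lem}
\label{lem-K}
Let $\beta\ge0$, and let real sequences satisfy $x_n=(1-d_n)x_{n-1}+r_n/n$ for
all large $n$. If $d_n\to0$, $\liminf nd_n>\beta$ and $\sum n^{\beta-1}r_n$
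converges, then $x_n=o(n^{-\beta})$.
\end{lem}

\begin{proof}
Choose $N\ge1$ such that the recursion holds and $\beta/(n-1)<d_n<1$ for $n>N$.
Let $B_n=n^{-\beta}\prod_{k=N+1}^n(1-d_k)^{-1}$. We have
$\log(B_n/B_{n-1})\ge d_n-\beta/(n-1)$, and these lower bounds are positive
with infinite sum, so $B_n\uparrow\infty$. Solving the recursion and applying
(K), we get
\[
n^\beta x_n=\frac1{B_n}\Bigl(x_N+\sum_{k=N+1}^nB_k\,k^{\beta-1}r_k\Bigr)
\longrightarrow0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-as}.}
Fix $j$ and drop it from the notation. Put $u_n=\wh\theta_n-\theta$,
$b=|af_1|=\lambda/(2\pi)$, and
$$
\zeta_n=\frac{sY_n}{g(X_n)}e^{2\pi\ii(X_n-\theta)},\qquad
Z_n=\zeta_ne^{-2\pi\ii u_{n-1}}.
$$
The $\zeta_n$ are independent, identically distributed and square integrable.
Since $f$ is even and periodic,
$$
\dE[\zeta_n]=s\int_I(af(x)+v)e^{2\pi\ii x}dx=b.
$$
Thus $\Delta_n=(\zeta_n-b)e^{-2\pi\ii u_{n-1}}$ is a martingale difference with
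constant conditional variance, and by (M),
\begin{equation}
\label{series}
\sum n^{\beta-1}\Delta_n\quad\text{converges a.s. for every }\beta<1/2.
\end{equation}
The rest of the proof is pathwise. By \eqref{algo}, $u_n$ is the projection on
$J-\theta$ of
\begin{equation}
\label{y}
y_n=u_{n-1}+\frac{\im Z_n}n
=\Bigl(1-\frac{c_n}n\Bigr)u_{n-1}+\frac{\im\Delta_n}n,
\qquad c_n=b\,\frac{\sin(2\pi u_{n-1})}{u_{n-1}},
\end{equation}
with $c_n=\lambda$ if $u_{n-1}=0$. Let $\delta=1/4-|\theta|>0$. The interval
$J-\theta$ contains $[-\delta,\delta]$. Also $|u_n|\le1/2-\delta$, whence
$\inf_nc_n>0$ and $c_n\le\lambda$.

We claim that for large $n$ the projection is an extra contraction:
\begin{equation}
\label{proj}
u_n=y_n-\kappa_nu_{n-1}\qquad\text{with}\qquad 0\le\kappa_n\to0.
\end{equation}
Indeed, \eqref{series} gives $\Delta_n/n\to0$, so $y_n-u_{n-1}\to0$. If
$y_n\in J-\theta$, take $\kappa_n=0$. If $y_n$ is to the right of $J-\theta$
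and $n$ is large, then $u_{n-1}>\delta/2$ and $0<y_n-u_n\le y_n-u_{n-1}$, so
that $0<\kappa_n\le2|y_n-u_{n-1}|/\delta$. The left side is symmetric.

By \eqref{y} and \eqref{proj}, Lemma \ref{lem-K} applies with $\beta=0$,
$d_n=c_n/n+\kappa_n$ and $r_n=\im\Delta_n$. Hence $u_n\to0$. It follows that
$|u_n|<\delta$, and so $u_n=y_n$, for all large $n$. It also follows that
$c_n\to\lambda$. A second application of Lemma \ref{lem-K}, with $d_n=c_n/n$
and $\beta<\min(\lambda,1/2)$, gives \eqref{rate}. \qed

\subsection{Proof of Theorems \ref{thm-clt} and \ref{thm-lil}.}
With the same notation, write
\begin{equation}
\label{Z}
Z_n=\zeta_n-\ii\lambda u_{n-1}+R_n,
\end{equation}
where
$$
R_n=(\zeta_n-b)\bigl(e^{-2\pi\ii u_{n-1}}-1\bigr)
+b\bigl(e^{-2\pi\ii u_{n-1}}-1+2\pi\ii u_{n-1}\bigr).
$$
For some constant $C$, the first term of $R_n$ is a martingale difference with
conditional variance at most $Cu_{n-1}^2$, and the second has modulus at most
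$Cu_{n-1}^2$. As soon as $\lambda_*>1/4$, the rate \eqref{rate} gives
$\sum u_{n-1}^2/\sqrt n<\infty$ a.s. Therefore, by (M),
\begin{equation}
\label{R}
\sum R_n/\sqrt n\quad\text{converges a.s. if }\lambda_*>1/4.
\end{equation}
Now let $\lambda_*>1/2$. Since $\im\zeta_n=V_n$ and $u_n=y_n$ for large $n$, we
eventually have
$$
u_n=\Bigl(1-\frac\lambda n\Bigr)u_{n-1}+\frac{V_n+\im R_n}n.
$$
The weighted mean $z_n=n^{-\lambda}\sum_{k\le n}k^{\lambda-1}V_k$ in
\eqref{expansion} satisfies
$$
z_n=(1-d_n)z_{n-1}+\frac{V_n}n,\qquad
d_n=1-\Bigl(1-\frac1n\Bigr)^\lambda=\frac\lambda n+O(n^{-2}).
$$
Subtracting, and recalling that $(u_n)$ is bounded, we find
$$
u_n-z_n=(1-d_n)(u_{n-1}-z_{n-1})+\frac{\im R_n+O(1/n)}n.
$$
By \eqref{R}, Lemma \ref{lem-K} applies a third time, with $\beta=1/2$. This
proves \eqref{expansion}. The remaining assertions are then a property of
independent vectors, given by the next lemma with $\xi_n=V_n$ and
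$\mu_j=\lambda_j$. \qed

\begin{lem}
\label{lem-iid}
Let $(\xi_n)$ be independent and identically distributed vectors of $\dR^p$
with mean zero and covariance $\Gamma$. Let $\mu_1,\dots,\mu_p>1/2$ and
$$
z_n=\frac1n\sum_{k=1}^nA(k/n)\xi_k,\qquad
A(t)=\mathrm{diag}(t^{\mu_1-1},\dots,t^{\mu_p-1}).
$$
If $x_n=z_n+o(n^{-1/2})$ a.s., then $(x_n)$ obeys the three laws with covariance
$$
\Sigma=\int_0^1A(t)\Gamma A(t)\,dt
=\Bigl(\frac{\Gamma_{j,l}}{\mu_j+\mu_l-1}\Bigr)_{j,l}.
$$
\end{lem}

\begin{proof}
We may take $x_n=z_n$. This is clear for \eqref{CLT} and \eqref{LIL}. For
\eqref{QSL}, it follows from $\sum_{k\le n}|x_k-z_k|^2=o(\log n)$ and the
Cauchy-Schwarz inequality.

\smallskip
\emph{Central limit theorem.} The covariance of $\sqrt nz_n$ is a Riemann sum
for $\Sigma$, which converges because each entry of the integrand is monotone
and integrable. In coordinate $j$, the weights $n^{-1/2}(k/n)^{\mu_j-1}$ thus
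have a bounded sum of squares, and they are at most
$\epsilon_n=\max(n^{-1/2},n^{1/2-\mu_j})\to0$. The Lindeberg sum is bounded by
$C\,\dE[\xi_{1,j}^2;|\xi_{1,j}|>\eta/\epsilon_n]\to0$, and (L) applies.

\smallskip
\emph{Law of the iterated logarithm.} Let $S_n=\xi_1+\dots+\xi_n$ and
$L_n=\sqrt{2n\log\log n}$. We use Strassen's theorem \cite{Strassen} in $\dR^p$;
see \cite[(2.1) and (2.2)]{EK}. Almost surely, the functions
$F_n(t)=S_{\lfloor nt\rfloor}/L_n$ on $[0,1]$ form a relatively compact
sequence for uniform convergence, whose limit points are the functions
$$
F(t)=\Gamma^{1/2}\int_0^th(r)\,dr\qquad\text{with}\qquad\int_0^1|h(r)|^2dr\le1.
$$
The usual statement, with linear interpolation, is equivalent since
$\xi_n=o(\sqrt n)$ a.s. In particular $S_n=O(L_n)$, so that
$|F_n(t)|\le C\sqrt t$ for all $t$ and all $n\ge16$, with $C$ a.s. finite. From
$A(k/n)=I_p-\int_{k/n}^1A'(t)\,dt$ we get
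$$
\frac{nz_n}{L_n}=F_n(1)-\int_0^1A'(t)F_n(t)\,dt.
$$
The function $\sqrt t\,A'(t)$ is integrable, and $\sqrt t\,A(t)\to0$ as $t\to0$.
By dominated convergence and integration by parts, the bounded sequence
$nz_n/L_n$ has as limit points exactly the vectors
$\int_0^1A(t)\Gamma^{1/2}h(t)\,dt$. By the Cauchy-Schwarz inequality and its
case of equality, their largest scalar product with $w$ is $\sqrt{w^T\Sigma w}$.

\smallskip
\emph{Quadratic strong law.} Fix $j,l$, and let $P_n=z_{n,j}z_{n,l}$, $P_0=0$.
Multiply the recursion $z_{n,j}=(1-1/n)^{\mu_j}z_{n-1,j}+\xi_{n,j}/n$ by the one
for $z_{n,l}$. This gives
$$
nP_n-(n-1)P_{n-1}
=-\bigl(\mu_j+\mu_l-1+O(1/n)\bigr)P_{n-1}+D_n+\frac{\xi_{n,j}\xi_{n,l}}n,
$$
where the sum $D_n$ of the two cross terms is a martingale difference with
$\dE[D_n^2]\le C\,\dE[|z_{n-1}|^2]=O(1/n)$. By (M), $\sum_{n\ge2}D_n/\log n$
converges a.s., so $\sum_{k\le n}D_k=o(\log n)$ by (K). The strong law of large
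numbers and summation by parts give
$\sum_{k\le n}\xi_{k,j}\xi_{k,l}/k=(\Gamma_{j,l}+o(1))\log n$. Finally,
$nP_n=O(\log\log n)$ by \eqref{LIL}. Summing the last display, we obtain
\[
(\mu_j+\mu_l-1)\sum_{k=1}^{n}P_{k-1}=(\Gamma_{j,l}+o(1))\log n
\qquad\text{a.s.} \qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm-v} and \ref{thm-a}.}
Let $\overline U_n=(U_1+\dots+U_n)/n$. By (M) and (K), both $\wh v_n-v$ and
$\overline U_n$ are a.s. $o(n^{-\beta})$ for every $\beta<1/2$. Lemma
\ref{lem-iid} with all $\mu_j=1$ completes the proof of Theorem \ref{thm-v}.

For the scales, we take real parts instead of imaginary parts. In a fixed
coordinate,
\begin{equation}
\label{a}
\wh a_n-a=\frac a{nb}\sum_{k=1}^n(\re Z_k-b)
=\frac a{nb}\sum_{k=1}^n\re\Delta_k
-\frac an\sum_{k=1}^n\bigl(1-\cos(2\pi u_{k-1})\bigr).
\end{equation}
The first term on the right is controlled by \eqref{series} and (K), and the
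second by \eqref{rate}. Moreover, $a_1=1$ and $\theta_1=0$ give
$\wt a_n=\wh a_n/(1+\overline U_{n,1})$. Hence, for
$0\le\beta<\min(2\lambda_*,1/2)$,
\begin{equation}
\label{rate-a}
|\wh a_n-a|+|\wt a_n-a|+|\wh v_n-v|=o(n^{-\beta})\qquad\text{a.s.}
\end{equation}
Suppose now that $\lambda_*>1/4$. By \eqref{Z}, in each coordinate,
$(a/b)(\re Z_k-b)=U_k+(a/b)\re R_k$, and $\sum_{k\le n}R_k=o(\sqrt n)$ by
\eqref{R} and (K). Since $|\overline U_n|^2=o(n^{-1/2})$, we obtain the vector
expansions
$$
\wh a_n-a=\overline U_n+o(n^{-1/2}),\qquad
\wt a_n-a=M_p\overline U_n+o(n^{-1/2})\qquad\text{a.s.}
$$
Lemma \ref{lem-iid} with all $\mu_j=1$ applies to both. \qed

\section{PROOFS OF THE NONPARAMETRIC RESULTS}

\subsection{Proof of Theorem \ref{thm-fas}.}
Fix $x\in I$ and $j$, and again drop $j$ where possible. Write $W_k=W_{k,j}(x)$,
$\cG_n=\sum_{k\le n}W_k$ and $\cM_n=\sum_{k\le n}W_k\veps_k$. With
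$t=\wh\theta_{k-1}+h_ky$,
\begin{equation}
\label{EW}
\dE[W_k|\cF_{k-1}]=\int_\dR K(y)\bigl(g(t+x)+g(t-x)\bigr)\,dy.
\end{equation}
This is at most $2\sup g$. For large $k$, it is also at least $\inf_Ig$: on the
support of $K$ we have $|t|\le1/2$, so one of the points $t\pm x$ lies in $I$.
Since $0\le W_k\le Ck^\alpha$, we get $\dE[W_k^2]=O(k^\alpha)$. As $\alpha<1$,
(M) shows that $\sum(W_k-\dE[W_k|\cF_{k-1}])/k$ and $\sum W_k\veps_k/k$
converge. By (K),
\begin{equation}
\label{G}
\cG_n=\sum_{k=1}^n\dE[W_k|\cF_{k-1}]+o(n),\qquad \cM_n=o(n)\qquad\text{a.s.}
\end{equation}
In particular, $\cG_n$ is of exact order $n$ and $\cM_n/\cG_n\to0$ a.s. By the
definition of $\wh f_{n,j}$, for large $n$,
\begin{equation}
\label{dec}
\wh a_n\bigl(\wh f_{n,j}(x)-f(x)\bigr)
=\frac{\cM_n}{\cG_n}+\frac1{\cG_n}\sum_{k=1}^nW_k\rho_k+(a-\wh a_n)f(x),
\end{equation}
where $\rho_k=a(f(X_k-\theta)-f(x))+v-\wh v_{k-1}$.

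Let $0<\beta<\min(\alpha,\lambda_*,1/2)$. If $W_k\ne0$, then $X_k-\theta$ is
within $Ch_k+|u_{k-1}|$ of $x$ or of $-x$. Since $f$ is even and Lipschitz,
\eqref{rate} and \eqref{rate-a} give $\rho_k=O(k^{-\beta})$ a.s. along these
indices. Summation by parts and $\cG_n=O(n)$ give
$\sum_{k\le n}k^{-\beta}W_k=O(n^{1-\beta})$. Using \eqref{rate-a} once more in
\eqref{dec}, and restoring $j$, we conclude that
\begin{equation}
\label{flin}
\wh f_{n,j}(x)-f(x)=\frac{\cM_{n,j}}{a_j\,\cG_{n,j}}+O(n^{-\beta})
\qquad\text{a.s.}
\end{equation}
The right side tends to zero for every $j$. \qed

\subsection{Proof of Theorem \ref{thm-fclt}.}
The hypotheses allow us to choose $\beta>(1-\alpha)/2$ in \eqref{flin}. The
remainder there is then negligible after multiplication by
$\sqrt{nh_n}=n^{(1-\alpha)/2}$. Let $G_j=g(\theta_j+x)+g(\theta_j-x)>0$. By
\eqref{EW}, \eqref{G} and dominated convergence, $\cG_{n,j}/n\to G_j$ a.s. The
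two terms of $W_{k,j}(x)$ have disjoint supports for large $k$ if $x\ne0$, and
they coincide if $x=0$. The change of variables in \eqref{EW} therefore also
gives
$$
h_k\,\dE[W_{k,j}^2(x)|\cF_{k-1}]\longrightarrow\tau\nu^2G_j\qquad\text{a.s.}
$$
We apply (L) to $D_{n,k,j}=n^{-(1+\alpha)/2}W_{k,j}(x)\veps_{k,j}$. The noises
are independent and centered, so the sum of the conditional covariance matrices
is diagonal. Its $j$-th entry tends a.s. to $\tau\nu^2\sigma_j^2G_j/(1+\alpha)$,
because $\sum_{k\le n}k^\alpha\sim n^{1+\alpha}/(1+\alpha)$. For $k\le n$, the
variable $W_{k,j}(x)$ is independent of $\veps_{k,j}$, is at most $Cn^\alpha$,
and has second moment at most $Cn^\alpha$. The Lindeberg sum is thus bounded by
$$
C\,\dE\bigl[\veps_{1,j}^2;\ C|\veps_{1,j}|>\eta\,n^{(1-\alpha)/2}\bigr]
\longrightarrow0.
$$
Hence the variables $n^{-(1+\alpha)/2}\cM_{n,j}$ converge jointly in law to
independent centered Gaussian variables with variances
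$\tau\nu^2\sigma_j^2G_j/(1+\alpha)$. We multiply them by
$n\omega_j(x)/(a_j\cG_{n,j})$, sum over $j$, and conclude by \eqref{flin} and
Slutsky's lemma. \qed

\section{APPENDIX}

We show that the central limit theorems for $\wh a_n$ and $\wh f_n$ require some
condition on $\lambda_*$. Nothing above depends on this section.

Take $g=1$ on $I$, $f(x)=c(1/4-|x|)$ on $I$ with $0<c<1/4$, and noises of law
$\cN(0,c^2)$. For every $j$, take $a_j=1$, $\theta_j=v_j=0$ and
$\wh\theta_{0,j}=1/8$. Hypotheses $(\cH_1)$ to $(\cH_5)$ hold, with
$f_1=c/\pi^2$ and $\lambda=2c/\pi<1/4$. We work in the first coordinate.

Let $Q_n=\prod_{k\le n}(1-\lambda/k)^{-1}$. Then $Q_n$ is of order $n^\lambda$,
and $Q_n\le Cn^{1/4}$ with $C$ independent of $c$. Since
$\dE[|\Delta_k|^2]\le2c^2$, the martingales
$$
\sum_{k=1}^n\frac{\im\Delta_k}k\qquad\text{and}\qquad
\sum_{k=1}^nQ_k\frac{\im\Delta_k}k
$$
have variances $O(c^2)$, uniformly in $n$. By Doob's inequality, we can fix $c$
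so small that the event $E$ on which both stay in $[-1/16,1/16]$ for all $n$
has probability at least $1/2$.

Suppose that $u_k=y_k>0$ for $1\le k<n$. By \eqref{y}, for $1\le k\le n$,
$$
\Bigl(1-\frac\lambda k\Bigr)u_{k-1}\le y_k-\frac{\im\Delta_k}k\le u_{k-1}.
$$
Sum the right inequalities, and the left ones multiplied by $Q_k$. On $E$, we
get $1/(16Q_n)\le y_n\le3/16$, so that $u_n=y_n>0$. By induction,
$u_n\ge1/(16Q_n)$ on $E$ for all $n$.

Now multiply \eqref{a} by $\sqrt n$. The first term on the right is bounded in
$L^2$. On $E$, the second is at most a negative constant times
$n^{1/2-2\lambda}$. Hence $\sqrt n(\wh a_n-a)$ is not tight.

Finally, take $x=0$, $\alpha=1/2$ and $\omega_1=1$. When $W_k\ne0$, we have
$\rho_k=-c|u_{k-1}|+o(k^{-1/4})$ a.s. On $E$, the second term on the right of
\eqref{dec} is therefore eventually at most a negative constant times
$n^{-\lambda}$. The third term is a.s. $o(n^{-\lambda})$ by \eqref{rate-a}. The
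first is $O(n^{-1/4})$ in probability, because $\dE[\cM_n^2]=O(n^{3/2})$. As
$\lambda<1/4$, the sequence
$\sqrt{nh_n}(\wh f_n(0)-f(0))=n^{1/4}(\wh f_n(0)-f(0))$ is not tight either.

\begin{thebibliography}{99}

\bibitem{BF}
\textsc{Bercu, B., and Fraysse, P.}
A Robbins-Monro procedure for estimation in semiparametric regression models.
\emph{Ann. Statist. 40} (2012), 666--693.

\bibitem{Chen}
\textsc{Chen, H.-F.}
\emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

\bibitem{Duflo}
\textsc{Duflo, M.}
\emph{Random Iterative Models}. Springer, 1997.

\bibitem{EK}
\textsc{Einmahl, U., and Kuelbs, J.}
Cluster sets for partial sums and partial sum processes.
\emph{Ann. Probab. 42} (2014), 1121--1160.

\bibitem{Fabian}
\textsc{Fabian, V.}
On asymptotic normality in stochastic approximation.
\emph{Ann. Math. Statist. 39} (1968), 1327--1332.

\bibitem{Fraysse}
\textsc{Fraysse, P.}
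Recursive estimation in a class of models of deformation.
arXiv:1205.0880 (2012).

\bibitem{Gamboa}
\textsc{Gamboa, F., Loubes, J.-M., and Maza, E.}
Semi-parametric estimation of shifts.
\emph{Electron. J. Stat. 1} (2007), 616--640.

\bibitem{HH}
\textsc{Hall, P., and Heyde, C. C.}
\emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Kersting}
\textsc{Kersting, G.}
Almost sure approximation of the Robbins-Monro process by sums of independent
random variables. \emph{Ann. Probab. 5} (1977), 954--965.

\bibitem{KY}
\textsc{Kushner, H. J., and Yin, G.}
\emph{Stochastic Approximation and Recursive Algorithms and Applications},
2nd ed. Springer, 2003.

\bibitem{Lawton}
\textsc{Lawton, W. H., Sylvestre, E. A., and Maggio, M. S.}
Self modeling nonlinear regression. \emph{Technometrics 14} (1972), 513--532.

\bibitem{Lelong}
\textsc{Lelong, J.}
Asymptotic normality of randomly truncated stochastic algorithms.
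arXiv:1003.4183 (2010).

\bibitem{Pelletier}
\textsc{Pelletier, M.}
On the almost sure asymptotic behaviour of stochastic algorithms.
\emph{Stochastic Process. Appl. 78} (1998), 217--244.

\bibitem{Renlund}
\textsc{Renlund, H.}
Limit theorems for stochastic approximation algorithms.
arXiv:1102.4741 (2011).

\bibitem{RM}
\textsc{Robbins, H., and Monro, S.}
A stochastic approximation method.
\emph{Ann. Math. Statist. 22} (1951), 400--407.

\bibitem{Ruppert}
\textsc{Ruppert, D.}
Almost sure approximations to the Robbins-Monro and Kiefer-Wolfowitz processes
with dependent noise. \emph{Ann. Probab. 10} (1982), 178--187.

\bibitem{Sacks}
\textsc{Sacks, J.}
Asymptotic distribution of stochastic approximation procedures.
\emph{Ann. Math. Statist. 29} (1958), 373--405.

\bibitem{Strassen}
\textsc{Strassen, V.}
An invariance principle for the law of the iterated logarithm.
\emph{Z. Wahrsch. Verw. Gebiete 3} (1964), 211--226.

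\bibitem{Vimond}
\textsc{Vimond, M.}
Efficient estimation for a subclass of shape invariant models.
\emph{Ann. Statist. 38} (2010), 1885--1912.

\bibitem{Zhang}
\textsc{Zhang, L.-X.}
Central limit theorems of a recursive stochastic algorithm with applications to
adaptive designs. arXiv:1602.05708 (2016).

\end{thebibliography}

\end{document}
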